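# Ensemble exploration for linear bandits: small ensembles cost a factor of $\sqrt d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the regret of ensemble sampling can be improved by training the models differently or by choosing among them differently. Consider any learner that keeps $M$ models of a $d$-dimensional linear bandit and acts greedily with respect to one of them. If the action sets may adapt to the ensemble, then for $M\ge 2d$ and large $T$ the best achievable regret is of order
$$\Big(1\vee\sqrt{d/\log(2+M/d)}\Big)\,d\sqrt{T\log T},$$
up to a factor of $\sqrt{\log T}$. No ensemble of polynomial size therefore improves on $d^{3/2}\sqrt T$ by more than logarithmic factors, and neither does any deterministic algorithm making polynomially many calls to a linear optimisation oracle. For a fixed action set, we prove the same barrier, up to logarithms, for the rule that maximises over a symmetrised Gaussian ensemble.

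## 1 Introduction

Ensemble sampling (Lu and Van Roy, 2017) explores by training several perturbed models and following a random one in each round. Janz, Litvak and Szepesvári (2024), henceforth JLS, proved that a symmetrised ensemble of order $d\log T$ models has regret $\tilde O(d^{5/2}\sqrt T)$ in linear bandits. Janz, Akhavan and Szepesvári (2026) improved this to $\tilde O(d^{3/2}\sqrt T)$ for Gaussian perturbations. That is still a factor of $\sqrt d$ above the minimax rate.

Following a random model is only one way to use an ensemble. In their Remark 5 and their closing discussion, JLS ask whether it is better to follow the model that promises the highest reward. One could also change the size of the perturbations, the estimator being perturbed, or the whole training procedure. Can any of these changes remove the remaining $\sqrt d$?

We give two negative answers. The first covers every way of building and using an ensemble, lets the action sets react to the ensemble, and has the right dependence on the ensemble size. The second stays within the fixed-action-set model of JLS and concerns the maximising rule they proposed. With small perturbations, that rule biases its own estimate and never tries the best action. With large perturbations, it explores too much.

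## 2 Ensemble learners

We first give the setting, the algorithms and the results, and then compare these with earlier work. Our notation is as follows.

**Vectors and matrices.** We write $\|x\|$ for the Euclidean norm, $\|x\|_V=\sqrt{x^{\mathsf T}Vx}$, $x[i]$ for the $i$th coordinate of $x$, and $\mathbb B^d$ for the unit ball.

**Numbers.** We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive constants that may change from line to line and depend at most on the regularisation parameter $\lambda$.

### 2.1 Problem setting: fixed and changing action sets

In round $t$, the learner chooses $X_t$ from a compact set $\mathcal X_t\subset\mathbb B^d$ and observes $Y_t=\langle X_t,\theta^\star\rangle+Z_t$, where $\theta^\star\in\mathbb B^d$. As in Assumption 1 of JLS, $Z_t$ is 1-subgaussian conditionally on $X_t$ and everything that precedes it. The regret is
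$$R(T)=\sum_{t=1}^T\max_{x\in\mathcal X_t}\langle x-X_t,\theta^\star\rangle .$$
The action set is *fixed* if $\mathcal X_t=\mathcal X$ is chosen before the interaction. It is *changing* if $\mathcal X_t$ may depend on the past, including the learner's current ensemble.

### 2.2 Algorithms: ensemble learners and the max rule

An *ensemble learner of size $M$* does the following in each round.

1. It computes at most $M$ vectors in $\mathbb R^d$, its models, by an arbitrary randomised function of the past.
2. It observes $\mathcal X_t$ and selects one model $\theta_t$ by an arbitrary randomised rule.
3. It plays some $X_t\in\arg\max_{x\in\mathcal X_t}\langle x,\theta_t\rangle$.

Ties may be broken in any way, except that the zero model plays the zero action when that is available. Without this convention, step 3 would impose no restriction.

The main example is the *symmetrised Gaussian ensemble*. For $\lambda\ge1$ and $j\in[m]$, let
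$$V_t=\lambda I+\sum_{s\le t}X_sX_s^{\mathsf T},\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}X_sY_s,\qquad S_t^j=S_0^j+\sum_{s\le t}X_sU_s^j,\qquad \tilde\theta_t^j=V_t^{-1}S_t^j,$$
with independent $S_0^j\sim\mathcal N(0,\lambda I)$ and $U_s^j\sim\mathcal N(0,1)$. Given a scale $r_t$, the $M=2m$ models for round $t+1$ are $\hat\theta_t\pm r_t\tilde\theta_t^j$. JLS use uniform in place of Gaussian distributions, and take $r_t=7\beta_t^\delta$, where
$$\beta_t^\delta=\sqrt\lambda+\sqrt{2\log(1/\delta)+\log\det(V_t/\lambda)} .$$

Ensemble sampling selects a model uniformly at random. The *max rule* selects the model whose greedy action has the highest predicted reward. For the ensemble above, it plays a maximiser of
$$Q_t(x)=\langle x,\hat\theta_t\rangle+r_t\max_{j\in[m]}|\langle x,\tilde\theta_t^j\rangle| .$$
On finite action sets, we let it break ties by a fixed order.

### 2.3 Regret bounds for ensemble learners

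Our first two results are stated in terms of
$$\kappa=1\vee\sqrt{\frac{d}{\log(2+M/d)}} .$$

**Theorem 1.** *Let $d\ge3$ and $M,T\ge1$. For every ensemble learner of size $M$, there is a bandit with changing convex action sets and standard Gaussian noise on which*
$$\mathbb E R(T)\ \ge\ c\,\kappa d\sqrt{T\log\Big(1+\frac{T}{\kappa^2d^2}\Big)},$$
*where $c>0$ is universal.*

**Theorem 2.** *For $M\ge2d$ and $T\ge2$, there is a deterministic ensemble of size $M$ for which the max rule has $\mathbb ER(T)\le C\kappa d\sqrt T\log T$ on every bandit with changing action sets, where $C$ is universal.*

**Remark 1.** For $T\ge d^4$, the two bounds differ by a factor of order $\sqrt{\log T}$, uniformly in $d$ and $M\ge 2d$. For $a\in(0,1/2]$, regret of order $d^{3/2-a}\sqrt{T\log T}$ requires $\log(2+M/d)\ge cd^{2a}$. The minimax rate thus requires exponentially many models.

**Remark 2.** Theorem 1 applies to the algorithm of JLS with any scales, any perturbation distribution and any selection rule. Conversely, with $m$ of order $d\log T$, Lemma 8 below and the proof of Theorem 2 give regret $\tilde O(d^{3/2}\sqrt T)$ for the max rule on the Gaussian ensemble with changing action sets. This is the argument of their Remark 5. That algorithm is therefore optimal among ensembles of polynomial size, up to logarithms.

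The lower bound also holds when the models are chosen one after another within a round. Say that a learner has *oracle access* if it sees $\mathcal X_t$ only by submitting vectors $\theta$ and receiving maximisers of $\langle\cdot,\theta\rangle$, and plays a point in the convex hull of that round's answers.

**Corollary 3.** *The bound of Theorem 1 holds for every deterministic learner with oracle access that makes at most $M$ adaptive queries per round. The action sets depend only on past actions and rewards.*

We now turn to fixed action sets. Call the scales *admissible* if either

- they are deterministic and nondecreasing, with $r_0\ge1$; or
- $r_t=1\vee\gamma\beta_t^\delta$ for some $\gamma\ge0$ and $\delta\in[T^{-d},1]$.

This includes no inflation, every constant inflation, and the choice of JLS.

**Theorem 4.** *Fix $\lambda\ge1$ and write $\ell=\log(mT)$. Let $d$ be sufficiently large, and suppose that $T\ge d\ge\ell^5$ and $m\ge d/2$. There are two bandits with fixed action sets such that, for any admissible scales, the max rule on the symmetrised Gaussian ensemble satisfies*
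$$\mathbb P\Big(R(T)\ge \ell^{-5}\big(T\wedge d^{3/2}\sqrt T\big)\Big)\ge\tfrac12$$
*on at least one of them.*

**Remark 3.** Together with the upper bound of Janz et al. (2026), this answers the question of JLS for Gaussian ensembles of polynomial size. In the worst case, maximising improves on randomising by at most logarithmic factors, even after retuning the scales. We have not optimised the power of $\ell$. One of the two bandits has noise whose variance depends on past actions, which Assumption 1 of JLS permits.

### 2.4 Comparison to related results

**Remark 4 (Ensemble sampling).** Janz et al. (2026) show that $m\le d/2$ models can give linear regret. That is the only published lower bound for linear ensemble sampling that we know of, and it says nothing about larger ensembles. They also observe informally that a maximum over their ensemble increases the bonus by at most $\sqrt{\log m}$. Theorem 1 proves a limit of this form on the regret of all ensemble learners. Lee and Oh (2024) and Hwang and Oh (2026) give further upper bounds of order $d^{3/2}\sqrt T$.

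**Remark 5 (Inflation).** Hamidi and Bayati (2020) show that Thompson sampling needs its perturbations inflated by about $\sqrt d$. They use time-varying action sets to accumulate many small selection biases. Lattimore (2023) accumulates bias in a single coordinate through a purpose-built adaptive design. The first bandit in Theorem 4 draws on both ideas. Here the action set is fixed, so the learner must generate the harmful design itself, and its persistent perturbations must be shown not to acquire a similar bias.

**Remark 6 (Geometry).** The factor $\kappa$ is the classical error in approximating a ball by a polytope with $M$ vertices (Carl and Pajor, 1988; Gluskin, 1989). Hiding most of a convex body from a deterministic algorithm is the method of Bárány and Füredi (1987) for volume, and of Brieden et al. (2001) for diameter. We combine it with a Gaussian prior, as in Rusmevichientong and Tsitsiklis (2010), and with actions that grow over time, as in Li et al. (2019). Theorem 2 is a routine interpolation between the $\ell_1$ and $\ell_2$ confidence sets of Dani et al. (2008). Corollary 3 shows that the $\sqrt d$ paid by $\ell_1$ confidence sets is essentially unavoidable for deterministic oracle-efficient learners.

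**Remark 7 (Scope).** Theorem 1 needs the action set to depend on the models. Feel-good Thompson sampling (Zhang, 2022) has regret $\tilde O(d\sqrt T)$ with one model per round, drawn afresh and hidden from the environment.

## 3 Analysis of ensemble learners

Sections 3.1 and 3.2 treat changing action sets. Section 3.3 reduces Theorem 4 to two propositions, the harder of which occupies Sections 3.4 and 3.5. Three probabilistic lemmas are proved in the appendices.

### 3.1 Proof of Theorem 1: lower bound for every ensemble

We offer short actions and long actions. Every model prefers a short action, which reveals little. The true parameter prefers a long one, because of the following lemma (Appendix A).

**Lemma 5.** *Let $u_1,\dots,u_M\in\mathbb B^k$ and $a=\sqrt{2\log(2+256M/k)}$. Let $P$ be the set of $z\in\mathbb B^k$ with $|\langle z,u_j\rangle|\le2a/\sqrt k$ for all $j$. Then, for $g\sim\mathcal N(0,I_k)$,*
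$$\mathbb E\max_{z\in P}\langle z,g\rangle\ge\sqrt k/6 .$$

*Proof of Theorem 1.* Let $k=\lceil d/2\rceil-1\ge d/4$, take $a$ from Lemma 5, and set
$$\rho=1\wedge\frac{4a}{\sqrt k},\qquad \tau=\frac1{144\sqrt d},\qquad y=\frac12\log\Big(1+\frac{2T\rho^2\tau^2}{d}\Big),\qquad \omega^2=\frac{dy}{2T\rho^2}.$$
Note that $1/\rho$ and $\kappa$ agree up to universal constants.

Draw $\theta^\star\sim\mathcal N(0,\tau^2I)$. Our action sets will be functions of the observations and the ensemble only. The posterior at the start of round $t$ is therefore $\mathcal N(\mu,\Lambda^{-1})$ for some $\mu$, where $\Lambda=\tau^{-2}I+\sum_{s<t}X_sX_s^{\mathsf T}$. We will maintain
$$\log\det(\tau^2\Lambda)\le(t-1)\omega^2\rho^2\le dy/2 .\tag{1}$$

*The action set.* All eigenvalues of $\tau^2\Lambda$ are at least 1. By (1), the smallest $\lceil d/2\rceil$ of them are at most $e^y$. In the span of the corresponding eigenvectors, choose a $k$-dimensional subspace $E$ orthogonal to $\Lambda^{1/2}\mu$, and let $\Pi$ be the projection onto $E$. For $z\in E\cap\mathbb B^d$,
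$$\omega^2\|\Lambda^{1/2}z\|^2\le\omega^2\tau^{-2}e^y=\frac{ye^y}{e^{2y}-1}\le1 .\tag{2}$$
Let $\mathcal W$ be the image of the current ensemble under $\Lambda^{1/2}$, and define
$$\begin{aligned}
\mathcal S&=\big\{z\in\mathbb R^d:\ \|z\|\le\rho,\ |\langle z,\Lambda^{1/2}\mu\rangle|\le\tfrac1{12},\ \omega\|\Lambda^{1/2}z\|\le1\big\},\\
\mathcal L&=\big\{z\in E\cap\mathbb B^d:\ |\langle z,w\rangle|\le\tfrac{2a}{\sqrt k}\|\Pi w\|\ \text{ for all }w\in\mathcal W\big\},\\
\mathcal X_t&=\omega\Lambda^{1/2}\operatorname{conv}(\mathcal S\cup\mathcal L).
\end{aligned}$$
By (2), $\mathcal X_t\subset\mathbb B^d$, and the convex set $\mathcal S$ contains $E\cap\rho\mathbb B^d$. It also contains a neighbourhood of the origin.

*The learner plays a short action.* Write $X_t=\omega\Lambda^{1/2}z_t$. We claim that $z_t\in\mathcal S$. This is clear if the zero model is selected, or if $\rho=1$, since then $\mathcal L\subset\mathcal S$. Otherwise, $z_t$ maximises $\langle\cdot,w\rangle$ for a nonzero $w\in\mathcal W$. The maximum over $\mathcal S$ is positive and at least $\rho\|\Pi w\|$, while that over $\mathcal L$ is at most $\rho\|\Pi w\|/2$. So every maximiser lies in $\mathcal S$.

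Consequently, $\det\Lambda$ grows by the factor $1+\omega^2\|z_t\|^2\le e^{\omega^2\rho^2}$, which preserves (1).

*The regret.* Given the past, $g=\Lambda^{1/2}(\theta^\star-\mu)$ is standard Gaussian and independent of $z_t$. The action corresponding to $z$ has mean reward
$$\omega\langle z,\Lambda^{1/2}\mu\rangle+\omega\langle z,g\rangle .$$
The first term vanishes on $\mathcal L$ and has absolute value at most $\omega/12$ on $\mathcal S$. Let $\Delta_t$ be the regret in round $t$. Lemma 5, applied in $E$, gives
$$\mathbb E\Delta_t\ge\omega\Big(\frac{\sqrt k}{6}-\frac1{12}\Big)\ge\frac{\omega\sqrt d}{24}.$$

It remains to restrict $\theta^\star$ to the unit ball. We have $0\le\Delta_t\le2\omega(\frac1{12}+\|g\|)$, so $(\mathbb E\Delta_t^2)^{1/2}\le3\omega\sqrt d$. Markov's inequality gives $\mathbb P(\|\theta^\star\|>1)\le144^{-2}$. By Cauchy–Schwarz, that event contributes at most $\omega\sqrt d/48$ to $\mathbb E\Delta_t$. Hence some fixed $\theta^\star\in\mathbb B^d$ has
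$$\mathbb ER(T)\ge\frac{T\omega\sqrt d}{48}=\frac{d}{96\rho}\sqrt{T\log\Big(1+\frac{2T\rho^2}{144^2d^2}\Big)} .$$
The theorem follows, since $\log(1+cx)\ge c\log(1+x)$ for $c\le1$. ∎

*Proof of Corollary 3.* Let the oracle return the maximiser of least norm. The set $\mathcal S$ does not depend on the ensemble. The environment can thus simulate the learner's round on $\omega\Lambda^{1/2}\mathcal S$, and treat the resulting queries as the ensemble when defining $\mathcal L$. As shown above, adding $\mathcal L$ changes none of the answers. The actual round therefore repeats the simulation, so $z_t\in\mathcal S$. The rest of the proof is unchanged. ∎

### 3.2 Proof of Theorem 2: a matching ensemble

*Proof.* We first find at most $M$ unit vectors $u_j$ and a number $K\le C\kappa$ such that $K\max_j\langle z,u_j\rangle\ge\|z\|$ for all $z$.

If $M<5d$, take the signed coordinate vectors and $K=\sqrt d$. Otherwise, let $b=d\wedge\lfloor\log_5(M/d)\rfloor$ and split the coordinates into $\lceil d/b\rceil$ blocks of size at most $b$. On the unit sphere of each block, take a $\frac12$-net with at most $5^b$ points. Some block carries a $1/\lceil d/b\rceil$ fraction of $\|z\|^2$, so $K=2\sqrt{\lceil d/b\rceil}$ works.

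Take $\lambda=1$, $\delta=1/T$ and the models $\hat\theta_t+K\beta_t^\delta V_t^{-1/2}u_j$. With probability at least $1-\delta$, we have $\|\theta^\star-\hat\theta_t\|_{V_t}\le\beta_t^\delta$ for all $t$ (Abbasi-Yadkori et al., 2011). On this event, every action is valued at no less than its mean reward by some model. The regret of the max rule in round $t$ is then at most
$$\langle X_t,\theta_t-\theta^\star\rangle\le(1+K)\beta_{t-1}^\delta\|X_t\|_{V_{t-1}^{-1}} .$$
The elliptical potential lemma (Lattimore and Szepesvári, 2020, Lemma 19.4) gives $\sum_{t\le T}\|X_t\|^2_{V_{t-1}^{-1}}\le2d\log(1+T/d)$. Since $\beta_t^\delta\le C\sqrt{d\log T}$ for $t\le T$, Cauchy–Schwarz yields the claimed bound. The complementary event adds at most $2T\delta=2$. ∎

### 3.3 Proof of Theorem 4: lower bound for the max rule

From here on, we assume the hypotheses of Theorem 4. In particular, $\ell\ge\log d$ exceeds any constant we need. Set
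$$r_\star=\sqrt{d-2}\,/\,\ell^2\ \ge1 .$$
The first proposition handles small scales, and the second handles large ones.

**Proposition 6.** *There is a bandit with a fixed set of $2d-3$ actions for which the following holds. Let the scales be deterministic functions of past actions and rewards. With probability at least $\frac12$, the max rule incurs regret $1/(2\ell)$ in every round $t\le T$ such that $r_0,\dots,r_{t-1}\in[1,r_\star]$.*

**Proposition 7.** *There is an integer $n$ with $cd/\ell\le n<d$ such that, for each $\varepsilon\in(0,1]$, some bandit with a fixed action set has the following property. With probability at least $\frac12$, the max rule incurs regret $\varepsilon/\sqrt2$ in every round $t+1\le T$ such that*
$$r_t^2\Big(\frac{n^2}{\lambda n+T}\ \vee\ \frac n\lambda\det(V_t/\lambda)^{-1/n}\Big)>16\varepsilon^2 .\tag{3}$$

*Proof of Theorem 4.* Use these two bandits, with $\varepsilon=1\wedge c\,\ell^{-9/2}d^{3/2}/\sqrt T$ for a small $c$.

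Suppose the scales are deterministic and nondecreasing. If $r_{\lfloor T/2\rfloor}\le r_\star$, Proposition 6 applies to the first half of the rounds. Otherwise, (3) holds in the second half, because $r_\star n/\sqrt{\lambda n+T}\ge c\,\ell^{-3}d^{3/2}/\sqrt T$.

Suppose instead that $r_t=1\vee\gamma\beta_t^\delta$. We have $\beta_t^\delta\le C\sqrt{d\ell}$. So if $\gamma\le\ell^{-3}$, then $r_t\le r_\star$ throughout, and Proposition 6 applies. If $\gamma>\ell^{-3}$, then (3) holds in every round:

- When $\log\det(V_t/\lambda)\ge n$, we have $r_t\ge\ell^{-3}\sqrt n$, and the first term in (3) suffices.
- Otherwise, the second term is at least $n/(e\lambda)>16$, and $r_t\ge1$.

In each case, at least half the rounds cost at least $\frac1{2\ell}\wedge\frac{\varepsilon}{\sqrt2}$. This gives the bound for large $\ell$. ∎

For Proposition 7, we use a Gaussian version of the lower singular value bound of JLS, proved in Appendix B. Let $S_t$ be the matrix with columns $S_t^1,\dots,S_t^m$.

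**Lemma 8.** *Consider the Gaussian ensemble in dimension $p\le T$, with $\delta\in(0,\frac12]$ and $m\ge Cp\log(T/\delta)$. Let each $X_t\in\mathbb B^p$ be chosen in any way before $U_t^1,\dots,U_t^m$ are drawn. With probability at least $1-\delta$, we have $S_tS_t^{\mathsf T}\succeq\frac m{16}V_t$ for all $t\le T$.*

*Proof of Proposition 7.* Let $n=\lfloor d/(C\ell)\rfloor$, with $C$ large enough that Lemma 8 applies with $p=n+1$ and $\delta=\frac12$. We use only coordinates $0,\dots,n$. The others affect neither $Q_t$ nor $\det(V_t/\lambda)$. Take zero noise and
$$\mathcal X=\{0\}\cup\{(1,z)/\sqrt2:\ z\in\mathbb B^n\},\qquad\theta^\star=-\varepsilon e_0 .$$
Every nonzero action costs $\varepsilon/\sqrt2$. Also, $\hat\theta_t=(I-\lambda V_t^{-1})\theta^\star$, so $\hat\theta_t[0]\ge-\varepsilon$.

Let $\Pi$ restrict a vector to coordinates $1,\dots,n$, and let $\Sigma=\Pi V_t^{-1}\Pi^{\mathsf T}$. On the event of Lemma 8, some $j$ has $\|\Pi\tilde\theta_t^j\|^2\ge\operatorname{tr}(\Sigma)/16$. Let $z$ be the direction of $\Pi\tilde\theta_t^j$. The average of $Q_t$ over the two actions $(1,\pm z)/\sqrt2$ is at least
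$$\big(-\varepsilon+r_t\sqrt{\operatorname{tr}\Sigma}/4\big)/\sqrt2 .$$
Whenever this is positive, a nonzero action is played. Finally,
$$\operatorname{tr}\Sigma\ge\sum_{i=1}^n\frac1{(V_t)_{ii}}\ge\frac{n^2}{\lambda n+T},\qquad
\operatorname{tr}\Sigma\ge n(\det\Sigma)^{1/n}=n\Big(\frac{(V_t)_{00}}{\det V_t}\Big)^{1/n}\ge\frac n\lambda\det(V_t/\lambda)^{-1/n}.\quad∎$$

### 3.4 Setting up to prove Proposition 6: a self-induced bias

Halving the actions, doubling $\theta^\star$ and dividing $\lambda$ by four leaves the law of all rewards and indices $Q_t(x)$ unchanged. After replacing $\lambda$ by $4\lambda$, we may therefore use actions of norm at most 2 and a parameter of norm $\frac12$.

**The bandit.** Let $k=d-2$, name the basis $e_0,e_1,\dots,e_k,e_*$, and set $\alpha=1/(\ell\sqrt k)$. The actions and parameter are
$$x_{i,s}=\alpha e_0+se_i\quad(i\in[k],\ s=\pm1),\qquad x_*=(e_0+e_*)/\ell,\qquad\theta^\star=e_*/2 .$$
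Thus $x_*$ has mean reward $1/(2\ell)$, and all other actions have mean reward zero. We call $\{x_{i,1},x_{i,-1}\}$ *pair $i$*.

Let $\sigma_1,\dots,\sigma_k$ be independent uniform signs. If the first play of pair $i$ has sign $s$, the noise in that round is $\eta_i=s\sigma_i$. All other noise is zero. Since $\sigma_i$ is unused before that play, $\eta_i$ is conditionally a uniform sign, and hence 1-subgaussian.

The two actions in a pair have nearly equal bonuses, so the ridge estimate decides between them. We will show that after the first play it always chooses the sign $\sigma_i$. These choices make the estimate of the shared coordinate $0$ so negative that $x_*$ is never tried.

**The perturbations.** Take independent standard Gaussians $W_{i,n}^j$. If the $n$th play of pair $i$ has sign $s$, use $sW_{i,n}^j$ as the target $U^j$ in that round. By symmetry, this gives the correct law. After $n$ plays of pair $i$, coordinate $i$ of $S^j$ equals
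$$G_i^j(n)=S_0^j[i]+\sum_{l\le n}W_{i,l}^j\ \sim\ \mathcal N(0,\lambda+n).$$
These random walks are independent across $(i,j)$, and independent of $\sigma$.

**Regular histories.** Call a history *regular* if $x_*$ has not been played, and every play of each pair $i$, except possibly the first, had sign $\sigma_i$. Fix a regular history and drop the time index. Let $n_i$ be the number of plays of pair $i$ and $B_i$ the sum of their signs, and put
$$v_i=\lambda+n_i,\qquad c_i=v_i-\sigma_iB_i .$$
Then $c_i=\lambda$ if $n_i=0$, and $c_i=\lambda+1-\eta_i\in\{\lambda,\lambda+2\}$ otherwise. We write $v_{\min}$ and $v_{\max}$ for the extremes of the $v_i$.

The only off-diagonal entries of $V$ that can be nonzero are $V_{0i}=V_{i0}=\alpha B_i$. So, for any vector $b$, the vector $\varphi=V^{-1}b$ satisfies
$$\varphi[i]=\frac{b[i]-\alpha B_i\varphi[0]}{v_i},\qquad q\,\varphi[0]=b[0]-\alpha\sum_i\frac{B_ib[i]}{v_i},\qquad q=\lambda+\alpha^2\sum_i\Big(n_i-\frac{B_i^2}{v_i}\Big).\tag{4}$$
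As $0\le n_i-B_i^2/v_i\le2c_i$ and $\alpha^2k=\ell^{-2}$, we have $1\le q\le C$. If $s=\sigma_i$ or $n_i=0$, then (4) gives
$$\langle x_{i,s},\varphi\rangle=\frac{sb[i]+\alpha c_i\varphi[0]}{v_i}.\tag{5}$$

For the ridge estimate, $b[i]=\sigma_i\mathbf 1[n_i\ge1]$ and $b[0]=\alpha\sum_{i:n_i\ge1}\eta_i$. Hence
$$q\,\hat\theta[0]=\alpha\sum_{i:n_i\ge1}\Big(\eta_i-\frac{\sigma_iB_i}{v_i}\Big)=\alpha\sum_{i:n_i\ge1}\Big(\frac{\lambda\eta_i}{\lambda+1}-c_i\Big(\frac1{\lambda+1}-\frac1{v_i}\Big)\Big).\tag{6}$$
For the perturbations, taking $b=S^j$ in (4) gives
$$q\,\tilde\theta^j[0]=S_0^j[0]-\alpha\sum_i\sigma_iS_0^j[i]+\alpha\sum_{i:n_i\ge1}\sigma_i(\eta_i-1)W_{i,1}^j+\alpha D^j,\qquad D^j=\sum_i\frac{\sigma_ic_iG_i^j(n_i)}{v_i}.\tag{7}$$

The difficult term is $D^j$, because the counts $n_i$ depend on perturbation $j$. Say that $j$ *leads* in round $t$ if it attains the maximum over $[m]$ in $Q_{t-1}(X_t)$, and let $L^j$ be the number of rounds it has led so far. We will show that no perturbation leads often, and that one which seldom leads has little influence on the counts.

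Define $\zeta$ by $\mathbb P(|\mathcal N(0,1)|\ge\zeta)=4\ell/m$. Then $1\le\zeta\le\sqrt{2\ell}$. The next lemma is proved in Appendix C.

**Lemma 9.** *With probability at least $\frac12$, the following all hold.*

1. *For all $i$ and $n\le T$: $\ \zeta\sqrt{\lambda+n}\le\max_j|G_i^j(n)|\le C\sqrt{(\lambda+n)\ell}$.*
2. *For all $j$ and $N\in[T]$, at most $C\ell N$ indices $(i,n)$ with $n<N$ satisfy $|G_i^j(n)|\ge(\zeta-1/\zeta)\sqrt{\lambda+n}$.*
3. *For all $j$, $|S_0^j[0]|\vee|S_0^j[*]|\le C\sqrt\ell$. At all times, the first two sums in (7) and $\sum_{i:n_i\ge1}\eta_i$ have absolute value at most $C\sqrt{k\ell}$.*
4. *For all $j$ and all times $t\le T$ at which the history is regular, $|D^j|\le C\sqrt{(L^j+1)k\ell/v_{\min}}$.*

### 3.5 Proof of Proposition 6

Work on the event of Lemma 9. For a regular history, (6) and part 3 give
$$|\hat\theta[0]|\le2\alpha k,\qquad\hat\theta[0]\le1,\qquad\text{and}\qquad\hat\theta[0]\le-c\,\alpha k\ \text{ if }\min_in_i\ge2 .\tag{8}$$
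For the last bound, every subtracted term in (6) is at least $\lambda/((\lambda+1)(\lambda+2))$, while $\sqrt{k\ell}$ is negligible compared with $k$.

We prove by induction on $t$ that, as long as the scales used lie in $[1,r_\star]$, the state after $t$ rounds satisfies:

- **(a)** the history is regular;
- **(b)** $v_{\max}\le C_1\ell\,v_{\min}$;
- **(c)** $|\tilde\theta^j[0]|\vee|\tilde\theta^j[*]|\le H:=C_2\sqrt\ell$ for all $j$.

The constant $C_1$ depends only on the constants in Lemma 9, and $C_2$ is chosen after $C_1$. For large $d$, we then have
$$2(\lambda+2)\alpha H\le\tfrac12\wedge\tfrac1\zeta,\qquad r_\star\alpha H=C_2\ell^{-5/2}.\tag{9}$$
Statements (a) and (b) hold at time $0$.

*Step 1: (a) and (b) at time $t$, with (c) at earlier times, imply (c) at time $t$.* Suppose that $j$ led in a round in which pair $i$ was played, having been played $n$ times before. By (5), the earlier instances of (c), part 1 and (9),
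$$|G_i^j(n)|\ge\max_{j'}|G_i^{j'}(n)|-2(\lambda+2)\alpha H\ge(\zeta-1/\zeta)\sqrt{\lambda+n}.$$
Different rounds have different indices $(i,n)$. So part 2 and (b) give $L^j+1\le C\ell v_{\max}\le C\ell^2v_{\min}$. Part 4 then gives $\alpha|D^j|\le C\alpha\sqrt{k\ell^3}=C\sqrt\ell$.

Part 3 bounds the other terms of (7), and also $\tilde\theta^j[*]=S_0^j[*]/\lambda$, by $C\sqrt\ell$. None of these constants depends on $C_2$, so (c) holds when $C_2$ is large enough.

*Step 2: (a)–(c) at time $t$ imply (a) at time $t+1$.* Write $r=r_t\in[1,r_\star]$. By (5),
$$v_iQ(x_{i,\sigma_i})=\mathbf 1[n_i\ge1]+\alpha c_i\hat\theta[0]+r\max_j\big|\sigma_iG_i^j(n_i)+\alpha c_i\tilde\theta^j[0]\big| .$$
By (8) and (9), both $\alpha c_i|\hat\theta[0]|$ and $\alpha c_iH$ are at most $\frac14$. Part 1 therefore gives
$$\frac{r}{2\sqrt{v_i}}\le Q(x_{i,\sigma_i})\le Cr\sqrt{\frac{\ell}{v_i}}.\tag{10}$$
The bonus in $Q$ is a seminorm, and $x_{i,1}+x_{i,-1}=2\alpha e_0$. The two bonuses in a pair thus differ by at most $2r\alpha H$. For $n_i\ge1$, (4) and (9) yield
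$$\frac{Q(x_{i,\sigma_i})-Q(x_{i,-\sigma_i})}{2}\ge\frac1{v_i}-\alpha\hat\theta[0]\frac{\sigma_iB_i}{v_i}-C_2\ell^{-5/2}.\tag{11}$$
Moreover, since $\hat\theta[*]=0$,
$$Q(x_*)\le(\hat\theta[0]+2rH)/\ell .\tag{12}$$

Suppose first that $\min_in_i\le2$. Then (b) gives $v_i\le C\ell$ for every $i$. By (8), the right-hand side of (11) is at least $c/\ell-2/\ell^2-C_2\ell^{-5/2}>0$. By (8) and (12), $Q(x_*)\le Cr/\sqrt\ell$. This is below $r/(2\sqrt{\lambda+2})$, which by (10) is attained or exceeded by the least-played pair.

Suppose next that $\min_in_i\ge3$. Then $\sigma_iB_i/v_i\ge(n_i-2)/(\lambda+n_i)\ge1/(\lambda+3)$. By (8), the right-hand side of (11) is at least $c/\ell^2-C_2\ell^{-5/2}>0$. Also,
$$\hat\theta[0]+2rH\le-c\sqrt k\,\ell^{-1}+2C_2\sqrt k\,\ell^{-3/2}<0,$$
so $Q(x_*)<0$, whereas the indices in (10) are positive.

In both cases, the next action is either a first play of some pair or one of the $x_{i,\sigma_i}$. The history remains regular.

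*Step 3: (b) holds at time $t+1$.* Let $i$ be the pair played. If $n_i=0$, then $v_i=v_{\min}$. Otherwise, comparing pair $i$ with the least-played pair in (10) gives $v_i\le C\ell v_{\min}$, with $C$ independent of $C_1$ and $C_2$. The play at most doubles $v_i$, and $v_{\min}$ cannot decrease. So (b) is preserved when $C_1$ is large enough.

This completes the induction. A regular history never contains $x_*$, so each of its rounds costs $1/(2\ell)$. ∎

## 4 Discussion

About $d\log T$ models suffice for $\sqrt T$ regret. Against action sets that adapt to the ensemble, they also achieve, up to logarithms, everything that any polynomial number of models can. Beyond that point, the regret falls only as $1/\sqrt{\log M}$, and the max rule attains this rate.

For fixed action sets, our lower bound covers the max rule with Gaussian perturbations and admissible scales. We have not proved it for the uniform perturbations of JLS, for identically distributed reward noise, or for arbitrary selection rules. The last of these seems the most interesting: we do not know whether some other way of choosing among the JLS models attains $\tilde O(d\sqrt T)$ regret on every fixed action set. The factor $\sqrt{\log T}$ between Theorems 1 and 2 also remains open.

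## References

- Y. Abbasi-Yadkori, D. Pál and Cs. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- I. Bárány and Z. Füredi (1987). Computing the volume is difficult. *Discrete & Computational Geometry* 2.
- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits (2001). Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48.
- B. Carl and A. Pajor (1988). Gelfand numbers of operators with values in a Hilbert space. *Inventiones Mathematicae* 94.
- V. Dani, T. Hayes and S. Kakade (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- E. Gluskin (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik* 64.
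- N. Hamidi and M. Bayati (2020). On frequentist regret of linear Thompson sampling. arXiv:2006.06790.
- T. Hwang and M. Oh (2026). Linear ensemble sampling with smaller ensembles. arXiv:2609.13954.
- D. Janz, A. Akhavan and Cs. Szepesvári (2026). Sharp analysis of linear ensemble sampling. arXiv:2602.08026.
- D. Janz, A. E. Litvak and Cs. Szepesvári (2024). Ensemble sampling for linear bandits: small ensembles suffice. *NeurIPS*. arXiv:2311.08376.
- T. Lattimore (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- T. Lattimore and Cs. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- H. Lee and M. Oh (2024). Improved regret of linear ensemble sampling. *NeurIPS*.
- Y. Li, Y. Wang and Y. Zhou (2019). Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.
- X. Lu and B. Van Roy (2017). Ensemble sampling. *NeurIPS*.
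- T. Rothvoss (2017). Constructive discrepancy minimization for convex sets. *SIAM Journal on Computing* 46.
- P. Rusmevichientong and J. Tsitsiklis (2010). Linearly parameterized bandits. *Mathematics of Operations Research* 35.
- Z. Šidák (1967). Rectangular confidence regions for the means of multivariate normal distributions. *JASA* 62.
- T. Zhang (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science* 4.

## A Proof of Lemma 5: the width of an intersection of slabs

We project a Gaussian vector onto the slabs, as in Rothvoss (2017). Let $K=\{x:|\langle x,u_j\rangle|\le a\text{ for all }j\}$. Šidák's (1967) inequality states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Since $e^{-a^2/2}\le\frac12\wedge\frac{k}{256M}$,
$$\mathbb P(g\in K)\ge(1-e^{-a^2/2})^M\ge e^{-k/128}.$$
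The distance $f$ from $g$ to $K$ is a 1-Lipschitz function of $g$. Gaussian concentration gives $\mathbb P(f=0)\le e^{-(\mathbb Ef)^2/2}$, and hence $\mathbb Ef\le\sqrt k/8$.

Let $x$ be the nearest point of $K$ to $g$. As $K$ is convex and contains the origin, $\|x\|\le\|g\|$. If $\|g\|\ge\sqrt k/2$, then $z=x/\|g\|$ lies in $P$ and $\langle z,g\rangle\ge\|g\|-f$. Otherwise, take $z=0$. In either case,
$$\max_{z\in P}\langle z,g\rangle\ge\|g\|-f-\sqrt k/2 .$$
Finally, $\mathbb E\|g\|\ge\mathbb E\|g\|_1/\sqrt k=\sqrt{2k/\pi}$, and $\sqrt{2/\pi}-\frac18-\frac12>\frac16$. ∎

## B Proof of Lemma 8: the smallest singular value

Fix a unit vector $u$, and let $A_t=S_t^{\mathsf T}u$ and $a_t=\|u\|_{V_t}^2\in[\lambda,\lambda+T]$. Given the past and $X_t$, the increment of $A_t$ is $\mathcal N(0,(a_t-a_{t-1})I_m)$. For $w>\lambda$, define
$$F_t=(1-a_t/w)^{-m/2}\exp\Big(-\frac{\|A_t\|^2}{2(w-a_t)}\Big)$$
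when $a_t<w$, and $F_t=0$ otherwise. By convolution of Gaussian densities, $(F_t)$ is a nonnegative supermartingale with $\mathbb EF_0=1$.

If $x=a_t/w\in[\frac14,\frac12]$ and $\|A_t\|^2\le ma_t/4$, then $\log F_t\ge mx/2-mx/4\ge m/16$. At most $T+1$ intervals $[w/4,w/2]$ cover the range of $a_t$. By Ville's inequality, except with probability $(T+1)e^{-m/16}$,
$$\|S_t^{\mathsf T}u\|\ge\tfrac12\sqrt m\,\|u\|_{V_t}\quad\text{for all }t\le T.$$

Apply this on an $\epsilon$-net of the sphere with at most $(3/\epsilon)^p$ points, where $\epsilon=c\delta/T$. Our assumption on $m$ makes the total failure probability at most $\delta/2$.

Next, $\|S_t\|\le\|S_0\|_{\mathrm F}+\sum_{s\le T}\|(U_s^j)_j\|$. By Markov's inequality, with probability at least $1-\delta/2$, this is at most $CT\sqrt m/\delta$. Moving from a net point to an arbitrary unit vector $u$ then loses at most $C\epsilon T\sqrt m/\delta$ in the displayed inequality. For small $c$, the loss is at most $\frac14\sqrt m\le\frac14\sqrt m\|u\|_{V_t}$. ∎

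## C Proof of Lemma 9: the good event

We use $k\le2m$ and $mT=e^\ell$ throughout. For large $\ell$, each part fails with probability at most $\frac18$.

*Part 1.* For fixed $(i,n)$, the lower bound fails with probability $(1-4\ell/m)^m\le e^{-4\ell}$. The upper bound is a Gaussian tail estimate. A union bound completes the argument.

*Part 2.* The standard Gaussian hazard rate at $x\ge0$ is at most $x+1$. Therefore,
$$\mathbb P\big(|\mathcal N(0,1)|\ge\zeta-1/\zeta\big)\le4e^2\ell/m .$$
Fix $j$ and $N$, and let $A_i\in[0,1]$ be the fraction of $n<N$ for which $(i,n)$ is counted. The $A_i$ are independent, and $\sum_i\mathbb EA_i\le8e^2\ell$. Thus $\mathbb E\exp(\sum_iA_i)\le\exp(8(e-1)e^2\ell)$, and so $\mathbb P(\sum_iA_i>C\ell)\le e^{-4\ell}$. Take a union bound over $j$ and $N$.

*Part 3.* The initial coordinates and $\sum_i\sigma_iS_0^j[i]$ are Gaussian, with variances $\lambda$ and $\lambda k$. The remaining two sums, taken in the order in which the pairs are first played, are martingales with at most $k$ conditionally 2-subgaussian increments. Apply the maximal Azuma–Hoeffding inequality and a union bound over $j$.

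*Part 4.* We use a description-length argument of the kind found in adaptive data analysis (Dwork et al., 2015). Fix $j$. A *record* of length $L$ consists of $L$ rounds and an action for each. There are at most $(2dT)^L\le e^{2\ell L}$ such records.

Each record defines a simulated interaction. In recorded rounds, play the recorded action. In other rounds, play the max rule with perturbation $j$ removed. Use the same $\sigma$, the same scale functions, and the same random variables for the other perturbations, and stop if the history becomes irregular.

The simulated history is independent of the walks $(G_i^j)_i$. Condition on $\sigma$ and the other perturbations. At a fixed time at which the simulation is regular, the quantity $D^j$ computed from it is then a centred Gaussian with variance
$$\sum_i c_i^2/v_i\le(\lambda+2)^2k/v_{\min}.$$
Its absolute value exceeds $\sqrt{8(L+1)\ell}$ standard deviations with probability at most $e^{-4(L+1)\ell}$. Summing over $j$, times and records gives a failure probability of at most
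$$m(T+1)\sum_{L\ge0}e^{2\ell L-4(L+1)\ell}\le\tfrac18 .$$

It remains to check that the true history is one of these simulations, with $L=L^j$. Record the rounds in which $j$ led, together with the actions played. In any other round, removing $j$ leaves the index of the played action unchanged and cannot increase any other index. As ties are broken by a fixed order, the simulation plays the same action. By induction, the two histories agree. ∎
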